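\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\J}{{\bf J}}
\newcommand{\zero}{{\bf 0}}
\newcommand{\one}{{\bf 1}}
\begin{document}

\title{Preassigning the Fixed Points of a Hopfield Type Network\\ Is $\Sigma_2^p$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a list of binary vectors, we ask whether some Hopfield type network without hidden neurons has these fixed points and no others. This problem is shown to be complete for the class $\Sigma_2^p$. Hence, unless the polynomial hierarchy collapses, no polynomial-time learning rule solves it for all lists, even with an oracle that finds ground states and spurious states. The proof shows that a list of polynomial length can force every network storing it to store the solutions of a prescribed Boolean formula as well. Unconditionally, we obtain storable lists for which every storing network has exponentially many spurious states, and lists whose spurious-free connection matrices form exponentially many connected components. All the results concern worst-case lists.
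\end{abstract}

\section{INTRODUCTION}

Let $\J$ be a real symmetric $(n\times n)$-matrix with zero diagonal. The local maxima of the functional
\begin{equation}\label{F}
F(\vec\sigma)=\sum_{i,j}J_{ij}\sigma_i\sigma_j,\qquad \vec\sigma\in\{\pm1\}^n,
\end{equation}
with respect to single spin flips are the {\it fixed points} of the network with connection matrix $\J$. They are the solutions of
\begin{equation}\label{fix}
\sigma_i\sum_jJ_{ij}\sigma_j\succ0\quad\mbox{for all }i.
\end{equation}
The symbol $\succ$ means either $>$ (the {\it strict} convention) or $\ge$ (the {\it weak} convention). Unless a convention is named, our statements hold for each of them. The set of fixed points is denoted by $\Fix(\J)$.

Let $X=-X$ be an explicitly given list of configuration vectors. We say that $\J$ {\it stores} $X$ if $X\subseteq\Fix(\J)$, and that it {\it realizes} $X$ if $X=\Fix(\J)$. Fixed points outside $X$ are {\it spurious}. Our subject is the {\it synthesis problem}:
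\begin{center}
\it given $X$, decide whether some symmetric matrix realizes it.
\end{center}

Litinskii \cite{Lit} studied connection matrices built from distorted copies of one standard vector. He proposed to use them for creating networks with a preassigned set of fixed points, and he left open how far this method reaches. Here we determine the limits that every method must meet.

To store $X$ is easy, since the conditions (\ref{fix}) are linear in $\J$. To remove a spurious state, one has to choose a neuron at which (\ref{fix}) is to fail. We show that these choices can encode an existential quantifier, while the absence of the remaining spurious states encodes a universal one. As a result the synthesis problem is $\Sigma_2^p$-complete. Recall that $\Sigma_2^p$ consists of the problems of the form ``is there $u$ such that $P(u,v)$ holds for all $v$?'', where $u,v$ have polynomial length and $P$ is checked in polynomial time.

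The difficulty of the proof is that the reduction writes down only the list and has no say in the couplings. A spurious state must be stable at every neuron of every network that stores the list. This includes the neurons that were introduced to constrain the others.

Section II contains the results, and Section III interprets them for neural networks and for the Ising model. The longer proofs are collected in the Appendix.

The closest earlier work is of three kinds. First, patterns can be stored by the projection rule \cite{PGD} or by convex methods \cite{Gar,HSK}, and unlearning \cite{HFP} was proposed for suppressing spurious states. Large families of spurious states are known for Hebb type rules \cite{BR,Gay}, whereas our lower bounds hold for all rules at once. For threshold-linear networks, exact encoding of a prescribed code is studied in \cite{CDI}. Second, questions about the fixed points of a {\it given} symmetric network are known to be NP-hard or \#P-hard \cite{FO,SO}. The network that checks a formula in our proof is of the type used in that literature. Third, the analogous inverse problem for 3-CNF formulas is coNP-complete \cite{KS}. There a list has a canonical tightest formula, while we shall see that it need not have a tightest network. We know of no earlier hardness result for the synthesis problem.

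\medskip\noindent{\bf Notations.}
The proofs use networks with thresholds and states $x\in\{0,1\}^m$. The field of neuron $i$ is
$$h_i(x)=\theta_i+\sum_{j\ne i}w_{ij}x_j .$$
The neuron is {\it stable} at $x$ if $(2x_i-1)h_i(x)\succ0$, and $x$ is a fixed point if all neurons are stable. Such a network is symmetric if $w_{ij}=w_{ji}$. Fields are extended to real $x$ as affine functions, and $*$ denotes the point all of whose coordinates are $\frac12$. We write $\zero$ and $\one$ for the constant states and $e_j$ for the unit vectors.

\section{Mathematical Results}

\subsection{Basic construction}

Let $\varphi(u,v)$ be a conjunction of clauses with one to three literals each. Here $u\in\{0,1\}^k$, $v\in\{0,1\}^l$ and $k+l\ge1$. The {\it size} $L$ of $\varphi$ is the number of its variables plus the number of its clauses.

\medskip\noindent{\bf Theorem.} {\it From $\varphi$ one can construct in polynomial time a list $X=-X\subset\{\pm1\}^n$, with $L\le n\le100L$ and $|X|=O(n^3)$, and an encoding of the assignments $(u,v)$ by distinct pairs $\pm\vec\sigma(u,v)$ outside $X$. With
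$$Y_u=\{\pm\vec\sigma(u,v):\ \varphi(u,v)\mbox{ is true}\},$$
the following statements hold.

{\rm (A)} If a symmetric matrix $\J$ stores $X$, then $Y_u\subseteq\Fix(\J)$ for at least one $u$.

{\rm (B)} For every $u$ there is a symmetric integer matrix $\J^{(u)}$, with entries of size $O(n^5)$, such that $\Fix(\J^{(u)})=X\cup Y_u$ under both conventions.}

\medskip
Thus the designer of the network is free to choose $u$, and can do nothing more to reduce the set of fixed points.

The main tool makes a short list enforce the stability of a neuron on a whole subcube. Take $m\ge2$ {\it core} neurons. A {\it requirement} is a triple $t=(i,R,y)$ with $i\in R\subseteq\{1,\ldots,m\}$ and $y\in\{0,1\}^R$. It asks that neuron $i$ be stable at every state that extends $y$. Given a set of requirements, we call a symmetric network $W$ on the core {\it admissible} if $\zero$ and $\one$ are strict fixed points of $W$ and, for each requirement,
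\begin{equation}\label{adm}
(2y_i-1)h_i(x)\ge1\ \mbox{ for all $x$ extending }y,\qquad w_{ij}\ge1\ \mbox{ for all }j\notin R.
\end{equation}
We shall add a set $C$ of {\it control} neurons. A state of the enlarged system is written $(x,S)$, where $S\subseteq C$ is the set of active control neurons.

\medskip\noindent{\bf Lemma.} {\it From $T$ requirements one can construct in polynomial time a set $C$ of $9m+2T+2$ neurons, a set $S_0\subset C$ and a list $X_0$ of $O(|C|^3)$ states. The members of $X_0$ with $S=S_0$ are $(\zero,S_0)$ and $(\one,S_0)$, and the following statements hold.

{\rm 1.} Let a network with fields $\tilde h$ and couplings $\tilde w$, symmetric or not, store $X_0$. Then
\begin{itemize}
\item[\rm(a)] every control neuron is stable at every state $(x,S_0)$;
\item[\rm(b)] for each requirement $(i,R,y)$, neuron $i$ is stable at $(x,S_0)$ whenever $x$ extends $y$, and $\tilde w_{ij}\ge0$ for every core neuron $j\notin R$;
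\item[\rm(c)] $\tilde h_j(*)\le0$ for every core neuron $j$.
\end{itemize}

{\rm 2.} For every admissible $W$ there is a symmetric network $\widehat W$ whose set of fixed points is $X_0\cup\{(x,S_0):x\in\Fix(W)\}$.}

\medskip
The idea is as follows. Two stored states that differ in exactly two neurons determine the sign of the coupling between these neurons. Once the signs are known, a subcube has a single least favourable state for a given neuron, and it is enough to test that state. The control neurons turn all the tests into fixed points. They inhibit each other so that two or three of them are active, much as a definite number of spins is reversed in the classes of fixed points found in \cite{Lit}. A third active control neuron competes with any single active core neuron. This competition determines the signs of the couplings between the control neurons and the core, so no further level of control is needed.

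\subsection{Consequences of the Theorem}

\subsubsection{The complexity of synthesis}

\noindent{\bf Corollary 1.} {\it The synthesis problem is $\Sigma_2^p$-complete. Moreover, for storable lists it is $\Sigma_2^p$-hard to distinguish between two cases:

{\rm (i)} $X$ is realized by a symmetric integer matrix with entries $O(n^5)$;

{\rm (ii)} every real symmetric matrix that stores $X$ has at least $2^{n/200}$ spurious fixed points.}

\medskip\noindent{\it Proof.} Let $\J$ realize $X$. After scaling, each local field at each configuration is $\ge1$, $\le-1$ or $0$. These conditions define a nonempty polyhedron in fewer than $n^2$ unknowns, with coefficients $0,\pm1$, and all its points realize $X$. Cramer's rule, applied to the equations of a minimal face, gives a rational point of polynomial bit length. So $X$ is realizable if and only if there is a matrix of polynomial bit length such that, for all $\vec\sigma$, condition (\ref{fix}) is equivalent to $\vec\sigma\in X$. The problem therefore lies in $\Sigma_2^p$.

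It is $\Sigma_2^p$-complete to decide whether there is $u$ such that $\varphi(u,v)$ is false for all $v$ \cite{Sto,Wra}. Add $L$ unused variables to $v$ and apply the Theorem, so that $n\le200L$. The list is storable by (B). If such a $u$ exists, then $Y_u$ is empty and (B) gives (i). Otherwise every $Y_u$ has at least $2^L$ elements, and (A) gives (ii). $\square$

\subsubsection{Spurious states that cannot be removed}

The next two corollaries involve no assumption from complexity theory.

\medskip\noindent{\bf Corollary 2.} {\it For arbitrarily large $n$ there are storable lists of $O(n^3)$ vectors of each of the following kinds.

{\rm (i)} There are at least $2^{n/100}$ vectors outside $X$ that are fixed points of every symmetric matrix storing $X$.

{\rm (ii)} The list $X$ is not realizable. Yet for any set $Z$ of fewer than $2^{n/100}$ vectors outside $X$, some symmetric matrix stores $X$ with exactly one spurious pair $\pm\vec\sigma$, and this pair avoids $Z$.}

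\medskip\noindent{\it Proof.} Take a formula without clauses. For (i) put $k=0$ and $l=L$. For (ii) put $k=L$ and $l=0$; then the sets $Y_u$ are $2^L$ disjoint pairs. $\square$

\subsubsection{The set of realizing matrices}

The matrices that store $X$ form a convex cone. Let ${\cal E}(X)$ be the subset of those that realize $X$. A space $K$ is a {\it homotopy retract} of ${\cal E}$ if there are continuous maps $K\to{\cal E}\to K$ whose composition is homotopic to the identity. In that case the homology groups of $K$ are direct summands of those of ${\cal E}$.

\medskip\noindent{\bf Corollary 3.} {\it Under the strict convention, every finite simplicial complex is a homotopy retract of some ${\cal E}(X)$. Also, there is $c>0$ such that, for arbitrarily large $n$ and some list of $O(n^3)$ vectors, ${\cal E}(X)$ has at least $2^{cn}$ connected components.}

\medskip
The proof is in Section \ref{top}. The statement is in the spirit of Mn\"ev's universality theorem \cite{Mn}, although we obtain a retract and not a homotopy equivalence.

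\subsubsection{Other versions of the problem}

$\bf1^\circ.$ {\bf Thresholds and asymmetric couplings.} Steps $1^\circ$--$3^\circ$ of Section \ref{thm} prove the analogue of the Theorem for networks with thresholds. There (A) does not use symmetry, while the networks in (B) are symmetric. By the argument of Corollary 1, synthesis with thresholds is $\Sigma_2^p$-complete whether or not symmetry is demanded. In these versions the list need not be closed under a change of sign.

\smallskip\noindent
$\bf2^\circ.$ {\bf Short lists.} For every fixed $\varepsilon>0$ the problem remains $\Sigma_2^p$-complete for lists of at most $n^{1+\varepsilon}$ vectors. Indeed, in Section \ref{lem} one may add to $C_1$ any number of neurons with zero shift, joined only to $\Pi_1$. The proofs of (A) and (B) are unchanged, and $|X|=O(L^2n)$. It remains to take $n$ equal to a sufficiently large polynomial in $L$. The bound $2^{n/200}$ is not claimed in this case.

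\smallskip\noindent
$\bf3^\circ.$ {\bf The Hebb rule.} Nothing changes if $\J$ must be the off-diagonal part of ${\bf S}^{\rm T}{\bf S}$, where ${\bf S}$ has entries $\pm1$ and any number of rows. Take $n$ columns of a Hadamard matrix and replace column $j$ by $\pm$ column $i$. The Gram matrix of this block has nonzero off-diagonal entries only at $(i,j)$ and $(j,i)$. Stacking such blocks gives a positive multiple of any integer connection matrix. By the proof of Corollary 1, a realizable list always has an integer realization.

\section{Discussion and Interpretations}

\subsection{Neural networks}

$\bf1^\circ.$ Unlearning finds a spurious state and corrects the couplings against it. Suppose that a learning rule has an NP oracle, which allows it to find a spurious state whenever there is one. Suppose also that it realizes every realizable list in polynomial time. One more call to the oracle checks its output. Corollary 1 then gives $\Sigma_2^p={\rm P}^{\rm NP}$, and the polynomial hierarchy collapses. The hierarchy also collapses if all realizable lists, or all nonrealizable lists, have short certificates that can be checked in polynomial time.

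Corollary 2(ii) displays the obstacle directly. A spurious pair can always be moved elsewhere, but it cannot be removed. Exponentially many states have to be forbidden before the demands on the network become inconsistent.

\smallskip\noindent
$\bf2^\circ.$ For $k=0$ the Theorem is a statement about generalization. The list $X$ is computed without solving the formula, and it contains no encoded solution. Nevertheless, every network that memorizes $X$ has memorized all the solutions, whatever the learning rule, and some network has memorized nothing else.

\smallskip\noindent
$\bf3^\circ.$ Our lists have more than $n$ members and contain pairs at Hamming distance two. We prove nothing about random lists, about well separated lists, or about synthesis with additional hidden neurons.

\subsection{The Ising model}

It is easier to preassign the ground states of (\ref{F}) than to preassign all its metastable states. A nonempty list $X=-X$ is a set of ground states exactly when the matrices $\vec\sigma\vec\sigma^{\rm T}$, $\vec\sigma\in X$, are the vertices of a face of the convex hull of all such matrices. This fails exactly when their barycentre is a convex combination that gives positive weight to some other vertex. A basic solution of the corresponding linear program is a short certificate of failure. Thus the problem for ground states belongs to coNP. By Corollary 1, the problem for fixed points has no polynomial-time reduction to it unless the hierarchy collapses.

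\medskip\noindent{\bf Note.} The distinction already matters in the three-vector example that follows Note 1 of \cite{Lit}. There the distorted spins have weights proportional to $1,1,1,\frac32,\frac32,3$ and to further numbers greater than $3$. In the stated range of the distortion, $F$ is a concave parabola in the total weight $s$ of the reversed spins, with vertex $s^*\in(\frac{11}4,\frac{13}4)$. The undistorted spins are stable for $s\le\frac72$. The three prescribed vectors have $s=3$, and they are the ground states. But if $s^*\le3$, reversing spins of weights $1,\frac32$ gives another fixed point. If $s^*\ge3$, reversing spins of weights $1,1,\frac32$ does so. These fixed points are strict unless $s^*=3$. What that example preassigns is therefore the set of ground states.

\section{Appendix}

\subsection{The control neurons}\label{ctl}

Let $W$ be a symmetric network on $m$ core neurons. Let $\Gamma$ be a graph on a set $C$, without isolated vertices. Assign a {\it shift} $b^{(c)}\in\mathbb R^m$ to every $c\in C$. Choose $\Lambda\ge8$ so that $|h_i(x)|\le\Lambda/4$ and $|b^{(c)}_i|\le\Lambda/8$ for all $i,x,c$, and put $A=2m\Lambda$. Let $I_{cc'}=A$ if $c$ and $c'$ are adjacent in $\Gamma$, and $I_{cc'}=3A$ otherwise. The network $\widehat W$ has the fields
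\begin{align}
\hat h_i(x,S)&=h_i(x)+2\Lambda-\sum_{c\in S}\bigl(\Lambda-b_i^{(c)}\bigr),\label{hi}\\
\hat h_c(x,S)&=1+2A-\sum_{c'\in S\setminus\{c\}}I_{cc'}-\lambda_c(x),\qquad
\lambda_c(x)=\sum_i\bigl(\Lambda-b_i^{(c)}\bigr)x_i.\label{hc}
\end{align}
It is symmetric. Note that $\lambda_c(\zero)=0$, and that $7\le\lambda_c(x)<A$ for $x\ne\zero$.

\medskip\noindent{\bf Proposition.} {\it Under either convention, the fixed points of $\widehat W$ are:

{\rm (i)} the states $(\zero,S)$, where $S$ is a triangle of $\Gamma$;

{\rm (ii)} the states $(x,S)$, where $S=\{c,c'\}$ is an edge and $x$ is a fixed point for the fields $h_i+b_i^{(c)}+b_i^{(c')}$, except that $x=\zero$ is excluded when $S$ lies in a triangle.}

\medskip\noindent{\it Proof.} By (\ref{hc}), a stable active control neuron receives inhibition at most $2A$ from the other control neurons. So at a fixed point $S$ is a clique with at most three vertices. If $S$ is empty, every control neuron has a positive field. If $S=\{c\}$, every neighbour of $c$ has a positive field. Hence $|S|$ is $2$ or $3$.

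Let $S$ be a triangle. Its members have fields $1-\lambda_c(x)$, which forces $x=\zero$. At $(\zero,S)$ the inactive control neurons have fields at most $1-A<0$. The core fields are at most $\Lambda/4-\Lambda+3\Lambda/8<0$. So this state is a strict fixed point.

Let $S$ be an edge. Its members have fields $1+A-\lambda_c(x)>0$. A common neighbour $c''$ of both has the field $1-\lambda_{c''}(x)$, which is positive for $x=\zero$ and negative otherwise. All other control neurons have negative fields. Finally, (\ref{hi}) reduces to the shifted field in (ii). $\square$

\subsection{The proof of the Lemma}\label{lem}

$\bf1^\circ.$ {\bf The graph and the list.} For a requirement $t=(i,R,y)$ put $\eta=2y_i-1$. Let $z^{(t)}$ be the core state that equals $y$ on $R$ and equals $1-y_i$ outside $R$.

The set $C$ is the disjoint union of
$$C_1=\{o\}\cup\{\beta_t\}_t\cup\{\gamma_j\}_{j\le m},\qquad
C_2=\{o'\}\cup\{\alpha_t\}_t\cup\{\gamma'_j,\delta_j\}_{j\le m}$$
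and two sets $\Pi_1,\Pi_2$. Each $\Pi_a$ has $3m$ elements, three with each {\it label} $j=1,\ldots,m$. We put $S_0=\{o,o'\}$.

In the graph $\Gamma$, each $\Pi_a$ is a clique and is joined to all of $C_a$. The only other edges are those in the first six rows of the table below. They join $C_1$ to $C_2$, and so they lie in no triangle. Every edge that meets $\Pi_1\cup\Pi_2$ lies in a triangle.

The list $X_0$ consists of the states $(\zero,S)$ for all triangles $S$, and of the states $(x,S)$ in the table. In rows 2--5, $t=(i,R,y)$ runs over the requirements.
\begin{center}
\begin{tabular}{c|l|l}
 & edge $S$ & core states $x$\\ \hline
1 & $\{o,o'\}$ & $\zero,\ \one$\\
2 & $\{o,\alpha_t\}$ & $z^{(t)}$\\
3 & $\{\beta_t,o'\}$ & $y_ie_i$\\
4 & $\{\beta_t,\alpha_t\}$ & $(1-y_i)e_i$\\
5 & $\{\gamma_i,\gamma'_j\}$, $j\notin R$ & $\zero,\ e_i+e_j$\\
6 & $\{o,\delta_j\}$, $j\le m$ & $\one-e_j$\\
7 & one end has label $j$, the other has label $j$ or no label & $e_j$\\
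8 & the ends have two different labels & none
\end{tabular}
\end{center}
The list depends only on the requirements, and it has $O(|C|^3)$ members.

\medskip\noindent
$\bf2^\circ.$ {\bf Statement 1.} Let a network store $X_0$. We repeatedly use the fact that the field of a neuron does not depend on its own state.

Take $c\in C_a\cup\Pi_a$ and a core neuron $j$. Choose two elements $\pi,\pi'\in\Pi_a\setminus\{c\}$ with label $j$. The list contains
$$(\zero,\{\pi,\pi',c\})\quad\mbox{and}\quad(e_j,\{\pi,\pi'\}).$$
The field of $c$ is nonnegative at the first state and nonpositive at the second. For the field of $j$ the reverse is true. Therefore
\begin{equation}\label{neg}
\tilde w_{cj}\le0,\qquad\tilde w_{jc}\le0.
\end{equation}
It follows that $\tilde h_c(x,S_0)$ lies between $\tilde h_c(\one,S_0)$ and $\tilde h_c(\zero,S_0)$. By row 1, neuron $c$ is stable at both of these states. This proves (a).

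Take a requirement $t=(i,R,y)$. The two states of row 5 give $\tilde w_{ij}\ge0$ for $j\notin R$. Rows 3 and 4 give
$$\eta\,\tilde h_i(\zero,\{\beta_t,o'\})\ge0\ge\eta\,\tilde h_i(\zero,\{\beta_t,\alpha_t\}),$$
so that $\eta(\tilde w_{io'}-\tilde w_{i\alpha_t})\ge0$. If $x$ extends $y$, then $\eta(x_j-z_j^{(t)})\ge0$ for every $j\notin R$. Consequently
$$\eta\,\tilde h_i(x,\{o,o'\})\ \ge\ \eta\,\tilde h_i(z^{(t)},\{o,o'\})\ \ge\ \eta\,\tilde h_i(z^{(t)},\{o,\alpha_t\})\ \succ\ 0,$$
where the last step is row 2. This proves (b).

The field of a core neuron $j$ is nonpositive at $(\one-e_j,\{o,\delta_j\})$. It is also nonpositive at $(\zero,S)$ for a triangle $S\subseteq\Pi_1$, and hence at the midpoint of these two states. At the midpoint all core coordinates other than $j$ equal $\frac12$, five control coordinates equal $\frac12$, and the other control coordinates vanish. By (\ref{neg}), raising the latter to $\frac12$ cannot increase the field. This proves (c).

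\medskip\noindent
$\bf3^\circ.$ {\bf Statement 2.} Let $W$ be admissible, and let $M$ be an integer greater than all $|h_i(x)|$. The shifts of $o$ and $o'$ are zero. The other shifts are as follows, where again $t=(i,R,y)$.
\begin{center}
\begin{tabular}{l|l|l}
neuron & distinguished coordinate & every other coordinate $j'$\\ \hline
$\alpha_t$ & $-\eta/2$ at $i$ & $M(2z^{(t)}_{j'}-1)$\\
$\beta_t$ & $-\theta_i+\eta/4$ at $i$ & $-2M$\\
$\gamma_j,\ \gamma_j'$ & $M-\theta_j-\frac12$ at $j$ & $-M$\\
$\delta_j$ & $-M$ at $j$ & $M$\\
label $j$ & $3M$ at $j$ & $-6M$
\end{tabular}
\end{center}
Put $\Lambda=48M$ and apply the Proposition. A total shift of absolute value at least $M$ determines the state of a core neuron and makes it strictly stable. We go through the rows of the first table.

In row 1 the total shift is zero, and we obtain $\Fix(W)$.

In row 2 all neurons except $i$ are held at $z^{(t)}$. By (\ref{adm}), the shifted field of $i$ multiplied by $\eta$ is at least $\frac12$. Thus $z^{(t)}$ is the only fixed point.

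In rows 3 and 4 all neurons except $i$ are held at $0$. The field of $i$ equals $\eta/4$ and $-\eta/4$ respectively.

In row 5 all neurons except $i$ and $j$ are held at $0$. The fields of these two are $w_{ij}x_j-\frac12$ and $w_{ij}x_i-\frac12$. Since $w_{ij}\ge1$, the fixed points are $\zero$ and $e_i+e_j$.

In row 6 the core is held at $\one-e_j$. In row 7 it is held at $e_j$, because the shifts of unlabelled neurons do not exceed $2M$ in absolute value. In row 8 it is held at $\zero$, and this state is excluded by the Proposition.

All the fixed points in rows 2--8 are strict. Together with the triangles, we have obtained exactly the set in Statement 2. $\square$

\subsection{The proof of the Theorem}\label{thm}

The proof has four steps.

\medskip\noindent
$\bf1^\circ.$ {\bf The core.} Denote by $U_1,\ldots,U_k$ the variables whose values form $u$. The core contains a neuron $x_\ell$ for each of the $2(k+l)$ literals $\ell$. It contains a {\it detector} $q_\psi$ for each clause $\psi$ and a detector $q_a$ for each $a\le k$. It also contains three neurons $s,r,d$. Let $Q$ be the number of detectors and $m$ the number of core neurons. Put $B=6Q+7$, $D=4B$ and $E=mD$.

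For $u\in\{0,1\}^k$ consider the multilinear quadratic polynomial
\begin{align*}
G_u={}&B\Bigl[(2s-1)\sum_\ell x_\ell-2\sum_{\{\ell,\bar\ell\}}x_\ell x_{\bar\ell}-s\Bigr]
+3\sum_\psi q_\psi\Bigl[2s-1-2\sum_{\ell\in\psi}x_\ell\Bigr]\\
&+3\sum_aq_a\bigl[2(1-2u_a)(x_{U_a}-x_{\bar U_a})-1\bigr]+r\Bigl[2\sum q-1\Bigr]\\
&+Dd\Bigl[s+\sum_\ell x_\ell+\sum q\Bigr]+Ed(2r-1).
\end{align*}
Here $\sum q$ runs over all detectors, and $\{\ell,\bar\ell\}$ runs over the pairs of opposite literals. The partial derivatives of $G_u$ are the fields of a symmetric integer network:
\begin{align*}
h_\ell&=B(2s-1-2x_{\bar\ell})+f_\ell+Dd,&
h_s&=B\Bigl(2\sum_\ell x_\ell-1\Bigr)+f_s+Dd,\\
h_{q_\psi}&=3\Bigl(2s-1-2\sum_{\ell\in\psi}x_\ell\Bigr)+2r+Dd,&
h_r&=2\sum q-1+2Ed,\\
h_{q_a}&=6(1-2u_a)(x_{U_a}-x_{\bar U_a})-3+2r+Dd,&
h_d&=D\Bigl(s+\sum_\ell x_\ell+\sum q\Bigr)+E(2r-1).
\end{align*}
The terms $f_\ell$ and $f_s$ come from the detectors and are at most $6Q<B$ in absolute value.

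None of these fields ever vanishes. Indeed, $h_d$ has the sign of $2r-1$. If $d=1$, all the other fields are positive. If $d=0$, then $h_\ell$ and $h_s$ have the signs of their first terms, and the remaining fields are odd.

At a fixed point we have $d=r$. If $d=r=1$, the state is $\one$. If $d=r=0$, the stability of $r$ forces all detectors to be $0$. If moreover $s=0$, the state is $\zero$. If instead $s=1$, exactly one literal of each pair is active. The state then encodes an assignment $(u',v)$, and we denote it by $x(u',v)$. At this state the literals and the neurons $s,r,d$ are stable. The detector $q_\psi$ is stable if and only if $\psi$ is satisfied, and $q_a$ is stable if and only if $u'_a=u_a$. The states $\zero$ and $\one$ are fixed by direct substitution. So the set of fixed points is
\begin{equation}\label{core}
\{\zero,\one\}\cup\{x(u,v):\ \varphi(u,v)\mbox{ is true}\}.
\end{equation}

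Let $W^{(u)}$ be obtained by multiplying all thresholds and couplings by $m$ and then adding $1$ to every coupling. A field $h$ becomes $mh$ plus an integer between $0$ and $m-1$. So every field keeps its sign and remains a nonzero integer, and (\ref{core}) is also the set of fixed points of $W^{(u)}$.

\medskip\noindent
$\bf2^\circ.$ {\bf The requirements.} Every requirement fixes $s=1$ and fixes $r$, $d$ and all detectors at $0$. In addition it fixes at most three literal neurons, as follows.
\begin{itemize}
\item[(R1)] For each pair $\{\ell,\bar\ell\}$, fix $(x_\ell,x_{\bar\ell})$ at $(1,0)$ or at $(0,1)$. In each case we make three requirements: the stability of $x_\ell$, of $x_{\bar\ell}$, and of $s$.
\item[(R2)] For each clause $\psi$ and each nonzero word on its literal neurons, fix this word and require the stability of $q_\psi$.
\item[(R3)] Fix no literal. Require the stability of $r$, and that of $d$.
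\item[(R4)] For each $a$, fix $(x_{U_a},x_{\bar U_a})$ at $(0,0)$ or at $(1,1)$. In each case require the stability of $q_a$.
\end{itemize}
These requirements do not depend on $u$, and the formulas for the fields show that $G_u$ meets them. In each requirement, the couplings in $G_u$ between the tested neuron and the unfixed literals are nonnegative. In $W^{(u)}$ they are therefore at least $1$. Thus every $W^{(u)}$ is admissible.

Let $X_0$ be the list given by the Lemma. By Statement 2, the fixed points of $\widehat W^{(u)}$ are the members of $X_0$ and the states $(x(u,v),S_0)$ with $\varphi(u,v)$ true. All of them are strict. This is (B) for networks with thresholds.

\medskip\noindent
$\bf3^\circ.$ {\bf Every storing network chooses some $u$.} Let any network store $X_0$, and fix $a\le k$. Let $z^{\mu\nu}$ be the state with $(x_{U_a},x_{\bar U_a})=(\mu,\nu)$, with all other literals and $s$ equal to $1$, with the remaining core neurons equal to $0$, and with $S=S_0$. Since fields are affine,
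$$\tilde h_{q_a}(z^{10})+\tilde h_{q_a}(z^{01})=\tilde h_{q_a}(z^{00})+\tilde h_{q_a}(z^{11}).$$
By (R4) and Statement 1(b), the inactive neuron $q_a$ is stable at $z^{00}$ and at $z^{11}$. Hence it is stable at $z^{10}$ or at $z^{01}$. This is the familiar obstruction to computing parity with one threshold element. Say that the value $u_a=1$ is {\it accepted} if $q_a$ is stable at $z^{10}$, and that $u_a=0$ is accepted if it is stable at $z^{01}$.

Take any $u$ all of whose coordinates are accepted, and any $v$ with $\varphi(u,v)$ true. We claim that $(x(u,v),S_0)$ is a fixed point. The control neurons are stable by Statement 1(a). The literals, the clause detectors and $s,r,d$ are stable by Statement 1(b) and (R1)--(R3). For each $a$, our state is obtained from the accepted state $z^{10}$ or $z^{01}$ by switching off literals of other variables. Their couplings to $q_a$ are nonnegative by Statement 1(b), so $q_a$ remains stable. This is (A) for networks with thresholds, symmetric or not.

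\medskip\noindent
$\bf4^\circ.$ {\bf Removal of the thresholds.} Give each core or control neuron a spin, equal to $+1$ if the neuron is active and to $-1$ otherwise. Add one more spin $\sigma_0$. The formulas
$$J_{ij}=w_{ij},\qquad J_{0i}=J_{i0}=2h_i(*)\qquad(i,j\ne0)$$
define a bijection between symmetric networks with thresholds and symmetric matrices with zero diagonal. When $\sigma_0=1$, the local field of a spin $i\ne0$ equals $2h_i$. So the fixed points of $\J$ with $\sigma_0=1$ are those fixed points of the network at which
$$H_0=\sum_{i\ne0}J_{0i}\sigma_i\succ0.$$
The other fixed points of $\J$ are their negatives. Let $X$ consist of the members of $X_0$, taken with $\sigma_0=1$, and of their negatives. Let $\vec\sigma(u,v)$ correspond to $(x(u,v),S_0)$ with $\sigma_0=1$.

Suppose that $\J$ stores $X$. Then the corresponding network stores $X_0$. By Statement 1(c), $J_{0j}\le0$ for every core neuron $j$. Hence the value of $H_0$ at any $(x,S_0)$ is at least its value at the stored state $(\one,S_0)$. So $\sigma_0$ is stable at all the fixed points found in step $3^\circ$, and (A) follows.

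For (B) we must check that $H_0>0$ at the fixed points of $\widehat W^{(u)}$. Put $\kappa=|C|$, so that $\kappa\ge20$. Equations (\ref{hi}) and (\ref{hc}) give
$$(\kappa-5)A\le-J_{0c}\le3\kappa A\quad(c\in C),\qquad |J_{0j}|\le2\kappa\Lambda\quad(j\mbox{ in the core}).$$
At most three control neurons are active, and $2m\Lambda=A$. Therefore
\begin{equation}\label{ghost}
H_0\ge A\bigl[(\kappa-3)(\kappa-5)-9\kappa-\kappa\bigr]=A(\kappa^2-18\kappa+15)>0.
\end{equation}

It remains to count. We have $L\le m\le3L+3$ and $T\le8L+2$. Thus $n=10m+2T+3$ lies between $L$ and $46L+37\le100L$. One value $M=O(L^3)$ serves for all $u$. Then $A=O(L^4)$, and all entries of the matrix are $O(L^5)$. They are multiples of $\frac14$, and multiplication by $4$ gives $\J^{(u)}$. $\square$

\subsection{The proof of Corollary 3}\label{top}

Let $\Omega$ be the set of all $u$ for which $Y_u$ is empty. Let $K$ be the union of the faces of $[0,1]^k$ all of whose vertices belong to $\Omega$. For $\tau\in[0,1]^k$ denote by $[\tau]$ the smallest face containing $\tau$. We show that $K$ is a homotopy retract of ${\cal E}(X)$.

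\medskip\noindent{\bf Step 1.} The network $W^{(u)}$ depends affinely on $u$, so $W^{(\tau)}$ is defined for $\tau\in K$. It is a convex combination of the networks at the vertices of $[\tau]$, and hence it is admissible. Wherever a field has the same sign at all these vertices, it has that sign in $W^{(\tau)}$. The only signs that depend on $u$ are those of $h_{q_a}$ at states with $d=0$.

By step $1^\circ$ of Section \ref{thm}, a fixed point of $W^{(\tau)}$ other than $\zero$ and $\one$ must therefore be some $x(u',v)$ with $\varphi(u',v)$ true. Moreover, $u'_a=\tau_a$ whenever $\tau_a\in\{0,1\}$. Then $u'$ is a vertex of $[\tau]$, so $u'\in\Omega$, which is a contradiction. The construction in the Lemma, with a common value of $M$, and (\ref{ghost}) now give a continuous map $\tau\mapsto\J^{(\tau)}$ from $K$ to ${\cal E}(X)$.

\medskip\noindent{\bf Step 2.} Let $\J\in{\cal E}(X)$. For each $a$, in the notation of step $3^\circ$, put
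$$g_1=\max\{0,-\tilde h_{q_a}(z^{10})\},\qquad g_0=\max\{0,-\tilde h_{q_a}(z^{01})\},\qquad
\rho_a(\J)=\frac{g_1}{g_0+g_1}.$$
The denominator is positive under the strict convention, so $\rho$ is continuous. Every vertex $u$ of $[\rho(\J)]$ has only accepted coordinates. Hence $Y_u\subseteq\Fix(\J)=X$, which means that $Y_u$ is empty. Thus $\rho(\J)\in K$.

If $\tau_a\in\{0,1\}$, the matrix $\J^{(\tau)}$ accepts only this value, and so $\rho_a(\J^{(\tau)})=\tau_a$. Therefore $\rho(\J^{(\tau)})\in[\tau]$. The segment from this point to $\tau$ stays in $K$, and these segments give the required homotopy.

\medskip\noindent{\bf Step 3.} Every set $\Omega\subseteq\{0,1\}^k$ occurs. To see this, take a Boolean circuit that recognizes its complement. Let $\varphi(u,v)$ say that $v$ lists the values of the gates on the input $u$ and that the output is $1$.

For a simplicial complex on $k$ vertices, let $\Omega$ consist of the indicator vectors of its nonempty simplices. The faces of $K$ then correspond to the intervals between nonempty simplices, so $K$ is the standard cubical subdivision of the complex. This proves the first assertion.

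For the second, let $\Omega$ be the set of words of even weight. Then $L=O(k)$, and $K$ consists of $2^{k-1}$ isolated points. The continuous map $\rho$ takes ${\cal E}(X)$ onto $K$. $\square$

\end{document}
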